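# On the precision needed in quadratic programming with a fixed number of quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many digits are needed to tell the global minimizer of a quadratic function over $m$ ellipsoids in $\mathbb R^n$ from another local minimizer. For fixed $m$ and large $n$ and bit size $\delta$, we construct instances in which two such points are a constant distance apart, while their values and Lagrange multipliers agree to order $n^{m+1}\delta$ digits. For $\delta\ge\log n$ this order is optimal when the global minimizer is regular and its Lagrangian Hessian is positive definite. Under the same assumptions, the least eigenvalue of that Hessian is $2^{-\Theta(n^{m+1}\delta)}$ in the worst case. For diagonal data, and $\delta$ at least of order $n\log n$, the worst case is $2^{-\Theta(n^{m}\delta)}$.

**Keywords** Quadratic problems · CDT problem · Separation bounds · Lagrange multipliers

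**Mathematics Subject Classification** 90C20 · 90C26 · 90C60

## 1 Introduction

We consider the problem

$$\min\ f_0(x)=\tfrac12x^TQx+q^Tx,\qquad f_l(x)=\tfrac12x^TA_lx+a_l^Tx-u_l\le0,\quad l=1,\dots,m, \tag{1}$$

where $f_1(x)=\frac12(x^Tx-1)$, every $A_l$ is positive definite, and $m$ is fixed. The case $m=1$ is the trust region problem, and $m=2$ is the CDT problem [5]. Polynomial-time methods for few quadratic constraints are given in [2,3,6,8,13]. The algebraic degree of the solutions is of order $n^m$ [11].

Consolini and Locatelli [6] solve the case $m=2$ through a bivariate polynomial system for the multipliers, first for commuting Hessians and then in general. Their analysis of the commuting case needs a bound on the distance between solutions of this system. From the bound of Emiris, Mourrain and Tsigaridas [7] they obtain $2^{-O(n^4\delta)}$, and they use it to keep the eigenvalues of the Lagrangian Hessian away from zero [6, Lemmas 4.1 and 4.2]. For $m$ constraints, the bound of [7] has an exponent of order $n^{2m}\delta$, up to logarithmic terms.

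How small can these quantities really be? Extremal polynomial systems, such as those of Mignotte [10] and Canny [4], do not answer this question. The systems coming from (1) are determinantal, and near a minimizer the underlying symmetric matrix has at most $m$ negative eigenvalues.

The closest work we know concerns eigenvalues. Abrams, Landau, Pommersheim and Srivastava [1] construct nonsymmetric integer matrices with entries at most $K$ and an eigenvalue gap $K^{-cn^2}$. They leave the symmetric case open, where the best example they report, due to Wilkinson and to Parlett and Lu [12], has gap $K^{-O(n)}$.

**Statement of contribution** We show that order $n^{m+1}\delta$ digits can be needed to separate the global minimizer of (1) from a distant local minimizer. This happens with no duality gap and with a well-centered feasible region. For $m=2$ and $\delta$ at least of order $\log n$, it also happens under the controllability and transversality hypotheses of [6]. A standard height argument gives matching bounds at regular KKT points. For the least eigenvalue of a positive definite Lagrangian Hessian, we show that diagonal data save exactly one factor of $n$ when $\delta$ is large. The case $m=1$ also yields symmetric matrices with eigenvalue gap $K^{-cn^2}$.

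The constructions borrow two ideas: repeated powering, as in [4], and a symmetry broken only at the far end of a long chain, as in [12]. The new step is to make each quadratic constraint raise a small number to a power of order $n$, while the Lagrangian stays convex.

## 2 Outline of the paper

In Sect. 3 we define regular KKT points and prove the bounds that our examples will match. Section 4 treats diagonal matrices, where the powering comes from finite differences. Section 5 contains the general construction and the main result, Theorem 5.1. Its proof uses three intermediate propositions, which are proved in Sect. 6.

## 3 Precision statement and a general bound

The letters $c,C$ denote positive constants that depend only on $m$ and may change from line to line. Logarithms are in base 2. An instance has *bit size* $\delta$ if its data are rationals with a common denominator, and this denominator and all numerators are at most $2^\delta$ in modulus. We set

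$$M(\mu)=Q+\sum_l\mu_lA_l,\qquad L=\delta+\log n.$$

**Definition 3.1** Let $(x^*,\mu^*)$ be a KKT pair, and let the columns of $G$ be the gradients of the active constraints. The pair is *regular* if the active constraints have positive multipliers, and both $M(\mu^*)$ and $G^TM(\mu^*)^{-1}G$ are nonsingular.

For every KKT pair and every feasible $x$, expanding the Lagrangian gives

$$f_0(x)-f_0(x^*)\ge\tfrac12(x-x^*)^TM(\mu^*)(x-x^*). \tag{2}$$

Thus, if $M(\mu^*)\succ0$, then $x^*$ is the unique global minimizer, and there is no duality gap.

**Proposition 3.1** *Let $(x^*,\mu^*)$ be a regular KKT pair of an instance of bit size $\delta$.*

(i) *Every KKT multiplier vector $\mu\ne\mu^*$ satisfies $\|\mu-\mu^*\|\ge2^{-Cn^{m+1}L}$.*

(ii) *Every eigenvalue of $M(\mu^*)$ has modulus at least $2^{-Cn^{m+1}L}$. Hence, if $M(\mu^*)\succ0$, every feasible $x$ satisfies*
$$f_0(x)-f_0(x^*)\ge2^{-Cn^{m+1}L}\|x-x^*\|^2.$$

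(iii) *If $Q,A_1,\dots,A_m$ are diagonal, (ii) holds with $n^m$ in place of $n^{m+1}$.*

*Proof* Put $\Delta=\det M(\mu)$, $w=-\operatorname{adj}M(\mu)\,(q+\sum_l\mu_la_l)$, and

$$E_l(\mu)=\tfrac12w^TA_lw+\Delta\,a_l^Tw-u_l\Delta^2 .$$

If $x$ is stationary for the Lagrangian at $\mu$, then $w=\Delta x$ and $E_l=\Delta^2f_l(x)$. So all KKT multipliers solve

$$\mu_lE_l(\mu)=0,\qquad l=1,\dots,m. \tag{3}$$

At $\mu^*$, the derivative of the active $E_l$ with respect to the active multipliers is $-\Delta^2G^TM^{-1}G$. The inactive $E_l$ are nonzero. Hence $\mu^*$ is a simple zero of (3). After clearing denominators, the equations have degree at most $d=2n+1$ and integer coefficients of bit size $\tau\le CnL$.

We use two classical facts about the absolute logarithmic Weil height $h$.

- By the Bézout inequality and its arithmetic version [9, Sect. 2.2], such a system has at most $d^m$ isolated complex zeros, and their heights sum to at most $Cd^{m-1}(\tau+d)$.
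- Let $N=[\mathbb Q(\mu^*):\mathbb Q]$. Then $\|\mu^*\|_\infty\le2^{Nh(\mu^*)}$. Moreover, for every integer polynomial $P$ with $P(\mu^*)\ne0$, Liouville's inequality [14, Sect. 3.5] gives
$$-\log|P(\mu^*)|\le N\log\|P\|_1+Nh(\mu^*)\deg P.$$

The conjugates of $\mu^*$ are also simple zeros. Therefore $N\le Cn^m$, $Nh(\mu^*)\le Cn^mL$, and

$$-\log|P(\mu^*)|\le Cn^m(\log\|P\|_1+L\deg P). \tag{4}$$

For (i), apply (4) to the Jacobian determinant of (3). The first and second derivatives of the equations are at most $2^{Cn^{m+1}L}$ on the unit ball around $\mu^*$. So the inverse Jacobian at $\mu^*$ obeys a bound of the same form, and Taylor's formula gives (i).

For (ii), apply (4) to $\det M$ with its denominator cleared, divide by $\|M(\mu^*)\|^{n-1}\le2^{Cn^{m+1}L}$, and use (2). For (iii), apply (4) to each diagonal entry, which has degree one. ∎

## 4 The case of diagonal matrices

**Theorem 4.1** *For $n\ge C$ and $\delta\ge Cn\log n$ there is a diagonal instance of (1), of bit size $\delta$, with a regular KKT pair such that*

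$$0<\lambda_{\min}(M(\mu^*))\le2^{-cn^m\delta}.$$

*Proof* We first build the dual function. Let $k\ge4$ be the largest even integer with $4m(k+1)<n$, and let $K\ge C8^k$ be an integer. For $i=0,\dots,k$, consider the following pairs of an affine function $p$ of $\nu\in\mathbb R^m$ and a positive integer $w$:

$$\begin{aligned}
p&=K+i+\nu_1, & w&=(K+i)\Big(K+i+(-1)^i\tbinom ki\Big),\\
p&=i+1+\nu_{j-1}+(-1)^i\nu_j, & w&=\tbinom ki(i+1)^{k+1},\qquad j=2,\dots,m.
\end{aligned}$$

Define

$$s=\sum_i\frac{(-1)^i\binom ki}{K+i}=\frac{k!}{K(K+1)\cdots(K+k)},\qquad
\psi(t)=\sum_i\frac{(-1)^i\binom ki(i+1)^{k+1}}{(i+1+t)^2}.$$

The coefficient of $t^l$ in $\psi$ is $(-1)^l(l+1)\sum_i(-1)^i\binom ki(i+1)^{k-1-l}$. It vanishes for $l<k$, equals 1 for $l=k$, and has modulus at most $(l+1)2^k$ for $l>k$. Hence

$$0<\psi(t)\le2t^k\qquad\text{for }0<t\le1/K. \tag{5}$$

The gradient of $-\sum w/p$ at the origin is $r+se_1$, where $r$ is a nonnegative integer vector with $r_1>0$. Put

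$$D(\nu)=-\sum w/p(\nu)-r^T\nu .$$

On the cube $\|\nu\|_\infty\le1/4$ every term is concave, and the terms with $i=0$ give $-\nabla^2D\succeq(c/K)I$. The maximizer $\nu^*$ on the cube therefore satisfies $\|\nu^*\|\le CKs$, and it is an interior point.

Let $\nu^{(j)}=(\nu_1^*,\dots,\nu_{j-1}^*,0,\dots,0)$. The components $j,\dots,m$ of $\nabla D(\nu^{(j)})$ are $(s_j,0,\dots,0)$, where $s_1=s$ and $s_j=\psi(\nu_{j-1}^*)$ for $j\ge2$. Strong concavity gives

$$s_j\nu_j^*\ge(c/K)\|\nu^*-\nu^{(j)}\|^2 .$$

If $s_j>0$, then $\nu^*\neq\nu^{(j)}$, and so $0<\nu_j^*\le CKs_j$. By (5) and induction, $0<\nu_1^*\le K^{-k/2}$ and $0<\nu_j^*\le(\nu_{j-1}^*)^{k/2}$. Thus

$$0<\nu_m^*\le K^{-(k/2)^m}. \tag{6}$$

We now realize $D$ by an instance. Let $\alpha=(2^{m-1},\dots,2,1)$, $R=r^T\alpha$ and $\pi_p=\alpha^T\nabla p\ge1$. By the four-square theorem, for each pair there is $v_p\in(\pi_pR)^{-1}\mathbb Z^4$ with $\|v_p\|^2=w/(\pi_pR)$. Take variables $x_p\in\mathbb R^4$, and a vector $z$ containing the remaining variables. Define $g_0,\dots,g_m$ by

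$$g_0+\sum_j\nu_jg_j=\sum_p\Big(\frac{p(\nu)}{2\pi_p}\|x_p\|^2-v_p^Tx_p\Big)+\frac{\nu_m}2\|z\|^2-\frac{r^T\nu}{2R}. \tag{7}$$

Set $f_1=\sum_j\alpha_jg_j$, $f_j=f_1+g_j/2$ for $j\ge2$, and $f_0=g_0-\sum_{j\ge1}f_j$, ignoring its constant term. Then $f_1$ is the unit ball constraint, and all constraint Hessians are positive definite. The Lagrangian is (7), where $\nu$ is an invertible linear function of $\mu-\mathbf 1$.

Near $\nu^*$, the Hessian of (7) is positive definite and its minimum value is $D(\nu)/(2R)$. Since $\nabla D(\nu^*)=0$, its minimizer at $\nu^*$ is a KKT point with all constraints active. The multipliers are close to 1, and $\nabla^2D\prec0$ gives $G^TM^{-1}G\succ0$. So the pair is regular, and $\nu_m^*$ is an eigenvalue of $M(\mu^*)$.

The bit size is at most $C(\log K+k\log k)$. We may therefore take $\log K\ge c\delta$, and (6) completes the proof. ∎

## 5 The case of non commuting matrices

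For $m=2$, the hypotheses in [6] are the following:

- *controllability* of $(A_2,a_2)$, which means that no eigenvector of $A_2$ is orthogonal to $a_2$;
- *transversality*, which means that $\nabla f_1,\nabla f_2$ are linearly independent at every common complex zero of $f_1,f_2$.

**Theorem 5.1** *For $n\ge C$ and $\delta\ge C$ there is an instance of (1), of bit size $\delta$ and with $f_l(0)\le-\frac12$ for $l=1,\dots,m$, which has regular KKT pairs $(x^+,\mu^+)$ and $(x^-,\mu^-)$ with the following properties.*

(i) *$M(\mu^+)\succ0$, so $x^+$ is the unique global minimizer.*

(ii) *$x^-$ is a strict local minimizer, and $\|x^+-x^-\|\ge3/\sqrt{m+3}$.*

(iii) *The three numbers*
$$f_0(x^-)-f_0(x^+),\qquad\|\mu^+-\mu^-\|,\qquad\lambda_{\min}(M(\mu^+))$$
*are positive and at most $2^{-cn^{m+1}\delta}$.*

*If $m=2$ and $\delta\ge C\log n$, the instance can also be chosen to satisfy controllability and transversality.*

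By Proposition 3.1, each of the three exponents in (iii) is optimal up to a constant factor when $\delta\ge\log n$.

### 5.1 Definition of the instance

Let $R=m(m+3)/2$, and let $k\ge8$ be the largest even integer with $m+k(R+1)\le n$. We use $m+1$ *chains*, of lengths

$$k_1=n-m-kR\ge k,\qquad k_2=\dots=k_{m+1}=k.$$

Chain $j$ has variables $x_{j,0},\dots,x_{j,k_j}$, and $x_{j,0}$ is called its *root*. The last two chains share their root: $x_{m+1,0}=x_{m,0}$. For $1\le i\le k_j$, link $i$ of chain $j$ carries the difference $d_{j,i}=x_{j,i-1}-x_{j,i}$ and further variables $y_{j,i,l}$, $1\le l<j$. This gives $n$ variables in total.

We split the variables into $m$ *groups*: $x_{j,i}$ belongs to group $\min(j,m)$, and $y_{j,i,l}$ belongs to group $l$. For a small $\varepsilon>0$, put

$$g_0=\frac12\sum_{j=1}^{m+1}\sum_{i=1}^{k_j}\Big[\varepsilon d_{j,i}^2+\sum_{l<j}(d_{j,i}-y_{j,i,l})^2+x_{j,i}^2\Big]-\varepsilon\sum_{j\ne m}x_{j,k_j},$$

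$$g_l=\frac12\Big(\|P_lx\|^2-\frac{m-l+2}R\Big),\qquad l=1,\dots,m.$$

Here $x$ is the vector of all variables and $P_l$ is the projection on group $l$. Notice that chain $m$ has no linear term. Up to a constant in the objective, the instance is

$$f_1=\sum_{l\ge1}g_l=\tfrac12(\|x\|^2-1),\qquad f_l=f_1+g_l+\theta g_0-\zeta\quad(l\ge2),\qquad f_0=g_0-\sum_{l\ge1}f_l .$$

The parameters $\theta\in\{0,\dots,n^2\}$ and $\zeta\in[0,\varepsilon]$ serve only for the last assertion of the theorem. They are zero otherwise, and in particular whenever $m\ne2$. Since $g_0$ is convex, all constraint Hessians are positive definite. Also, $f_l(0)\le-\frac12$.

We write $\Gamma=1+\theta$ and assume throughout that

$$\varepsilon\le\varepsilon_0\Gamma^{-4}, \tag{8}$$

where $\varepsilon_0>0$ is sufficiently small and depends only on $m$.

With $\nu=\mu-\mathbf 1$, the Lagrangian is $g_0+\sum_l\nu_lf_l$. Up to a constant, it equals $(1+\theta\nu_2)(g_0+\sum_lb_lg_l)$, where

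$$b_1=\frac{\sum_i\nu_i}{1+\theta\nu_2},\qquad b_l=b_1+\frac{\nu_l}{1+\theta\nu_2}\quad(l\ge2),$$

and $\theta\nu_2$ is read as zero if $m=1$. Stationarity in $y_{j,i,l}$ reads $(1+b_l)y_{j,i,l}=d_{j,i}$. Eliminating these variables from $g_0+\sum_lb_lg_l$ leaves, up to a constant,

$$\frac12\sum_{j=1}^{m+1}\sum_{i=1}^{k_j}\Big[\varphi_{j-1}d_{j,i}^2+(1+b_{\min(j,m)})x_{j,i}^2\Big]+\frac12\sum_{j=1}^mb_jx_{j,0}^2-\varepsilon\sum_{j\ne m}x_{j,k_j}, \tag{9}$$

where

$$\varphi_0=\varepsilon,\qquad\varphi_j=\varphi_{j-1}+\frac{b_j}{1+b_j}.$$

So the links of chain $j$ have weight $\varphi_{j-1}$. At the two points we construct, the roots are of constant size. We will see that this forces each weight to be at most the $k$th power of the preceding one.

### 5.2 The two minimizers

Let $B_0$ be the Hessian of $g_0$ for $\varepsilon=0$. Its kernel has a basis $U_1,\dots,U_m$, where $U_j$ equals 1 at the root $x_{j,0}$ and at the $y$-variables of the links adjacent to that root, and is zero elsewhere. We have

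$$\|P_lU_m\|^2=2,\qquad\|P_lU_j\|^2=\begin{cases}1&l\le j\\0&l>j\end{cases}\quad(j<m). \tag{10}$$

The supports of the $U_j$ are disjoint. Hence $g_1,\dots,g_m$ vanish at

$$z^\pm=R^{-1/2}(U_1+\dots+U_{m-1}\pm U_m),$$

and $\|z^+-z^-\|=4/\sqrt{m+3}$. Define

$$F(x,\nu)=\Big(\nabla g_0+\sum_l\nu_l\nabla f_l,\ f_1,\dots,f_m\Big).$$

**Proposition 5.1** *There are balls $\mathcal B^\pm$ around $(z^\pm,0)$, of the same radius $C\Gamma\varepsilon$, which contain zeros $(x^\pm,\nu^\pm)$ of $F$ with nonsingular Jacobian. The points $x^\pm$ are strict local minimizers of (1), with multipliers $\mu^\pm=\mathbf 1+\nu^\pm>0$. Every $(x,\nu)\in\mathcal B^\pm$ lies within distance $C\|F(x,\nu)\|$ of $(x^\pm,\nu^\pm)$.*

**Proposition 5.2** *At both zeros, $0<|\varphi_m|\le\varepsilon^{k^m}$. Moreover, $M(\mu^+)\succ0$, while $M(\mu^-)$ is nonsingular and has one negative eigenvalue.*

**Proposition 5.3** *Let $m=2$ and $\varepsilon<n^{-2}$. Controllability and transversality hold for some $\theta\in\{1,\dots,n^2\}$ and some $\zeta\in\{i\varepsilon/(2n):0\le i\le2n\}$.*

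*Proof of Theorem 5.1* Take $\varepsilon=2^{-\lfloor\delta/2\rfloor}$. Take $\theta=\zeta=0$, or, for the last assertion, the values from Proposition 5.3. Under the respective assumptions on $\delta$, condition (8) holds and the bit size is at most $\delta$.

Propositions 5.1 and 5.2 give (i), (ii) and $\mu^+\neq\mu^-$. Both pairs are regular, because $-G^TM^{-1}G$ is a Schur complement in the nonsingular Jacobian of $F$. The value gap is positive by (2). It remains to prove the upper bounds in (iii).

Write $t_i$ for the coordinate $x_{m+1,i}$ of $x^+$. By (9),

$$(1+b_m+2\varphi_m)t_i=\varphi_m(t_{i-1}+t_{i+1}),\qquad0<i<k.$$

Thus $|t_i|\le4|\varphi_m|\max(|t_{i-1}|,|t_{i+1}|)$. Since all $|t_i|\le1$, iteration gives $|t_i|\le(4|\varphi_m|)^{\min(i,k-i)}$. Put $\sigma=(4|\varphi_m|)^{k/2-1}$. The two endpoints and the $y$-variables of link $k/2+1$ of the last chain then have modulus at most $4\sigma$.

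Let $S$ change the sign of all variables of chain $m$, and of all $x_{m+1,i}$ and $y_{m+1,i,l}$ with $i\le k/2$. It is an isometry with $Sz^+=z^-$, and it preserves $g_1,\dots,g_m$. The difference $g_0(Sx)-g_0(x)$ is a quadratic form with bounded coefficients, which involves only the variables of link $k/2+1$. Consequently

$$(Sx^+,\nu^+)\in\mathcal B^-,\qquad\|F(Sx^+,\nu^+)\|\le C\Gamma\sigma,\qquad|g_0(Sx^+)-g_0(x^+)|\le C\sigma .$$

By Proposition 5.1,

$$\|x^--Sx^+\|+\|\mu^--\mu^+\|\le C\Gamma\sigma.$$

All constraints are active at $x^\pm$, and $\|\nabla g_0\|\le C$ on the unit ball. Hence

$$f_0(x^-)-f_0(x^+)=g_0(x^-)-g_0(x^+)\le C\Gamma\sigma .$$

By (2) and (ii), also $\lambda_{\min}(M(\mu^+))\le C\Gamma\sigma$. Finally, (8) and Proposition 5.2 give

$$C\Gamma\sigma\le\varepsilon^{(k^m-1)(k/2-1)-1}\le\varepsilon^{k^{m+1}/4}. \tag{11}$$

Since $k\ge cn$, this proves (iii). ∎

The case $m=1$ applies to the symmetric question in [1, Sect. 6].

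**Corollary 5.1** *For all sufficiently large integers $n$ and $K$, there is a symmetric integer matrix of order $2n$, with entries of modulus at most $4K$, which has two distinct eigenvalues at distance at most $K^{-cn^2}$.*

*Proof* Take $m=1$ and $\varepsilon=1/K$. Let $B=\nabla^2g_0$, and let $e$ be the coordinate vector of $x_{2,k}$. Then $M=M(\mu^+)=B+b_1I$ and $Mx^+=\varepsilon e$. By (11), the least eigenvalue $\lambda$ of $M$ satisfies $0<\lambda\le\varepsilon^{k^2/4}$. By (12) below, all other eigenvalues are at least $c$.

Let $v$ be a unit eigenvector for $\lambda$. Since $\|x^+\|=1$ and $(x^+)^TMx^+\le\varepsilon$, we have $v^Tx^+\ne0$. The identity $\varepsilon e^Tv=\lambda v^Tx^+$ then gives $0<|e^Tv|\le K\lambda$. So the least eigenvalues of $B$ and $B+ee^T$ differ by a positive amount, at most $(K\lambda)^2$. The matrix $KB\oplus K(B+ee^T)$ has the required properties. ∎

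**Remark 5.1** For the CDT problem, Theorem 5.1 shows that a feasible point whose value is correct to $cn^3\delta$ digits can lie at distance greater than 1 from the minimizer. This concerns precision and is not a lower bound on running time. We have not determined the smallest possible value gap in the presence of a duality gap, nor the exact order of the separation between multipliers for diagonal data.

## 6 Proofs of the intermediate results

### 6.1 Proof of Proposition 5.1

The Hessians of $g_0,\dots,g_m$ have norm at most $C$, uniformly in $n$. If all roots of a vector $x'$ vanish, its coordinates satisfy $\sum d_{j,i}^2\le4\sum x_{j,i}^2$. Together with $y^2\le2(d-y)^2+2d^2$, this gives

$$(x')^TB_0x'\ge c\|x'\|^2 . \tag{12}$$

Fix a sign. Let $G_0$ be the matrix of constraint gradients at $z^\pm$ for $\theta=0$, and let $U=(U_1,\dots,U_m)$. By (10), the matrix $(U_j^T\nabla g_l(z^\pm))$ is triangular with nonzero diagonal. So $U^TG_0$ is an invertible matrix independent of $n$, and $G_0^TG_0\succeq cI$.

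Write any vector as $x=Ut+x'$, where $x'$ has zero roots. Then $x^TB_0x\ge c\|x'\|^2$ and $\|G_0^Tx\|\ge c\|t\|-C\|x'\|$. Therefore

$$W:=B_0+G_0G_0^T\succeq cI. \tag{13}$$

Consider

$$J_0=\begin{pmatrix}B_0&G_0\\G_0^T&0\end{pmatrix}.$$

The system $J_0(x,\nu)=(p,r)$ is equivalent to $Wx+G_0\nu=p+G_0r$ and $G_0^Tx=r$. Since $G_0^TW^{-1}G_0\succeq cI$, we obtain $\|J_0^{-1}\|\le C$.

From the definitions, $\|F(z^\pm,0)\|\le C\Gamma\varepsilon$. On the ball of radius $\varrho$ around $(z^\pm,0)$, we also have $\|F'-J_0\|\le C\Gamma(\varepsilon+\varrho)$. Take $\varrho=C_1\Gamma\varepsilon$ with $C_1$ large enough. By (8), the map $\mathrm{id}-J_0^{-1}F$ sends the closed ball into itself and has Lipschitz constant at most $1/2$. This gives the zero, the nonsingularity of $F'$ and the error bound.

Finally, (13) persists under these perturbations, so $M(\mu^\pm)+GG^T\succ0$. Hence $M(\mu^\pm)$ is positive definite on $\ker G^T$. The multipliers are close to 1, so the second-order sufficient conditions hold. ∎

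### 6.2 Proof of Proposition 5.2

We start with the identity behind the construction.

**Lemma 6.1** *Let $T$ be the tridiagonal matrix of the form*

$$\varphi\sum_{i=1}^N(t_{i-1}-t_i)^2+\sum_{i=1}^Nt_i^2+b\sum_{i=0}^Nt_i^2,$$

*where $\varphi,b\ne-1$. Put $\xi=\varphi/(1+\varphi)$ and $v=(1,\xi,\dots,\xi^N)$. Then*

$$Tv=\frac{1+b}{1+\varphi}\Big(\varphi+\frac b{1+b}\Big)v-\xi^{N+1}e_N .$$

*Proof* The coefficient of $v$ equals $b+\xi$, and $\varphi(1-\xi)=\xi$. The first entry of $Tv$ is $b+\varphi(1-\xi)=b+\xi$. An interior entry is $\xi^{i-1}[(1+b)\xi-\varphi(1-\xi)^2]=(b+\xi)\xi^i$. The last entry is $\xi^{N-1}[(1+b)\xi-\varphi(1-\xi)]=b\xi^N$. ∎

Consider either zero of $F$. By (8), all $b_l$, all $\varphi_j$ and $\|x^\pm-z^\pm\|$ are at most $\varepsilon^{2/3}$ in modulus, and $1+\theta\nu_2>0$.

For $j\le m$, let $t=(x_{j,0},\dots,x_{j,k_j})$. We apply the lemma with $\varphi=\varphi_{j-1}$, $b=b_j$ and $N=k_j$. The factor $\kappa=(1+b_j)/(1+\varphi_{j-1})$ is close to 1. The number $v^Tt$ is close to the root $t_0$, whose modulus is close to $R^{-1/2}$.

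For $j<m$, stationarity of (9) reads $Tt=\varepsilon e_{k_j}$. Multiplying by $v^T$ gives

$$\kappa\,\varphi_j\,v^Tt=\xi^{k_j}(\varepsilon+\xi t_{k_j}).$$

Here $t_0>0$ and $|\xi t_{k_j}|\le2\varepsilon^{4/3}\le\varepsilon/2$. If $\varphi_{j-1}>0$, then $0<\xi<\varphi_{j-1}$. Induction from $\varphi_0=\varepsilon$ therefore gives

$$0<\varphi_j\le C\varepsilon\,\varphi_{j-1}^{k_j}\le\varphi_{j-1}^k .$$

For $j=m$, stationarity reads $Tt=-\varphi_md_{m+1,1}e_0$. Thus

$$\varphi_m(\kappa v^Tt+d_{m+1,1})=\xi^{k_m+1}t_{k_m}.$$

The bracket is close to $2t_0$, so $|\varphi_m|\le\varphi_{m-1}^k\le\varepsilon^{k^m}$. Suppose that $\varphi_m=0$. Then $t_{k_m}=0$ and $Tt=0$. Since the off-diagonal entries $-\varphi_{m-1}$ are nonzero, this forces $t=0$, a contradiction.

We turn to the inertia. The block of the $y$-variables is positive definite. In (9), the non-root variables of chain $j$ form a tridiagonal block $T_j'$ close to the identity, with off-diagonal entries $-\varphi_{j-1}$. The corner entry of its inverse is $\varphi_{j-1}^{k_j-1}/\det T_j'$.

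Eliminating these positive definite blocks leaves a diagonal Hessian $\operatorname{diag}(p_1,\dots,p_m)$ on the roots, together with the equations

$$p_jx_{j,0}=\frac{\varepsilon\varphi_{j-1}^{k_j}}{\det T_j'}\quad(j<m),\qquad p_mx_{m,0}=\frac{\varepsilon\varphi_m^k}{\det T_{m+1}'} .$$

All right-hand sides are positive, the last one because $k$ is even. So $p_j$ has the sign of $x_{j,0}$. All roots of $x^+$ are positive, and exactly one root of $x^-$ is negative. ∎

### 6.3 Proof of Proposition 5.3

Let $B=\nabla^2g_0$. Then $A_2=I+P_2+\theta B$ and $a_2^Tx=-\theta\varepsilon(x_{1,k_1}+x_{3,k})$. The eigenvectors of $A_2$ are the kernel vectors of

$$B+b_1P_1+b_2P_2=H_1(b_1)\oplus H_2(b_1,b_2),\qquad b_2-b_1=1/\theta>\varepsilon,$$

where $b_1$ now ranges over $\mathbb R$. The block $H_1$ belongs to chain 1, and $H_2$ belongs to chains 2 and 3.

The matrix $H_1$ is tridiagonal with nonzero off-diagonal entries, so a kernel vector with $x_{1,k_1}=0$ vanishes. We claim that a kernel vector of $H_2$ with $x_{3,k}=0$ also vanishes. Regard chains 2 and 3 as one path starting at $x_{3,k}$.

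- *Case $b_1,b_2\ne-1$.* Eliminating the $y$-variables gives a tridiagonal matrix with off-diagonal entries $-\varphi_2$ and $-\varphi_1$. If both are nonzero, the claim follows. If $\varphi_1=0$, then $b_1=-\varepsilon/(1+\varepsilon)$, so $b_2,\varphi_2>0$ and the matrix is positive definite. If $\varphi_2=0\ne\varphi_1$, then $x_{3,i}=0$ for $i\ge1$, and $1+\varphi_1=1/(1+b_2)\neq0$. Lemma 6.1 then gives $x_{2,k}=0$, and chain 2 vanishes too.

- *Case $b_1=-1$.* The equations for the $y_{j,i,1}$ give $d_{j,i}=0$. So all $x$-variables and all $y_{3,i,2}$ vanish. The equations for the $x$-variables, read along the path, then give $y_{j,i,1}=0$.

- *Case $b_2=-1$.* The same argument, with the two groups interchanged, shows that all variables of chain 3 vanish, including its root. Since $b_1<-1$, we have $\varphi_1>0$. The tridiagonal equations of chain 2, read from the root, finish the claim.

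It remains to choose $\theta$ so that $H_1$ and $H_2$ are never singular together. The matrix $H_1$ is singular for at most $k_1+1$ values of $b_1$. None of these is $-1$: there the non-root equations force a constant vector, and the root equation forces zero. For $b_1\ne-1$, $\det H_2$ is a polynomial in $b_2$ of degree less than $n$, with leading coefficient $(1+b_1)^{2k}\neq0$. So fewer than $n^2$ values of $\theta$ are excluded. Any other value in $\{1,\dots,n^2\}$ gives controllability.

Finally, suppose that the gradients are dependent at a complex point with $x^Tx=1$. Then $(A_2+sI)x=-a_2$ for some $s\in\mathbb C$. By controllability, $A_2+sI$ is nonsingular, so $a_2^T(A_2+sI)^{-2}a_2=1$. This equation has at most $2n$ solutions and does not involve $\zeta$. Each solution determines $x$, and $f_2(x)=0$ for just one value of $\zeta$. Hence one of the $2n+1$ allowed values gives transversality. ∎
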